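# Air-Velocity Estimation in Unknown Wind Shear Using Pitot and Barometric Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies air-velocity and attitude estimation from one Pitot tube, a barometer, a magnetometer and an IMU when the wind changes with altitude. The wind is horizontal and otherwise arbitrary, with known Lipschitz bounds in altitude and time. Noise is bounded, no aerodynamic model is used, and a bound on the horizontal airspeed is known, with the ground speed at most three quarters of it. There are two main results.

(i) An explicit quantity $\rho$, computed from the best *pair* of past Pitot readings, governs the worst-case error on every flight and at every time. No estimator does better than $\rho/4$, even with exact attitude and ground velocity. If the east–west acceleration is persistently exciting, an observer attains $\rho$ from any initial condition, after a transient and up to a margin that absorbs small noise in the other sensors.

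(ii) On such flights, when heading and nonconstant altitude are periodic, the probe is never vertical and the wind is steady, convergence is possible if and only if there is no altitude band in which the heading modulo $\pi$ is a function of altitude. When circling with one, two, or at least three sinusoidal altitude cycles per turn, the optimal error at noise level $\epsilon$ has order $\epsilon^{1/2}$, $\epsilon^{2/3}$, or $\epsilon$, respectively.

*Keywords:* UAVs; air velocity; wind shear; barometer; observability; minimax estimation.

## 1. Introduction

A single Pitot tube measures one component of the air velocity. Model-free estimators obtain the others by letting the vehicle turn and combining readings taken in different directions. This works if the readings refer to the same wind. Near the ground, however, a climb of a few tens of metres can change the wind substantially.

Model-free estimators aided by GNSS were analyzed by Johansen et al. (2015) and Sun et al. (2019). Without GNSS, de Oliveira et al. (2024) proved local convergence of a Pitot-aided Riccati observer, and Nyoba Tchonkeu et al. (2026a) obtained almost global convergence with a cascade. Nyoba Tchonkeu et al. (2025b) added a barometer and a magnetometer. They proved local exponential convergence under yaw excitation together with a condition on the horizontal acceleration. All of these analyses treat the wind as constant or slowly varying.

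Nonuniform flows have been handled with additional information. Langelaan et al. (2011) estimate wind gradients using GPS, and Cheng et al. (2026) track varying wind using an aerodynamic model. The closest idea comes from oceanography. There, currents are indexed by depth, and repeated observations of a layer are used to separate current from vehicle motion (Visbeck, 2002; Medagoda et al., 2016). Those methods use multi-beam Doppler profilers, which measure the whole relative velocity in several layers at once.

The sensor set of Nyoba Tchonkeu et al. (2025b) suggests a further question, because the barometer measures the coordinate along which the wind varies. *How accurately can these sensors determine the air velocity in an unknown wind profile, and which flights allow it?*

We answer the first part within a factor of four, up to a margin for the other sensors (Theorem 3). For periodic flights in steady wind we give a necessary and sufficient condition for convergence, and sharp noise exponents under nondegeneracy conditions (Theorem 4). The known excitation conditions turn out to be insufficient under shear. Moreover, no continuous observer of finite order converges uniformly over wind profiles (Proposition 5). To our knowledge, these are the first matching upper and lower bounds for Pitot-aided estimation in nonparametric shear.

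Several tools are borrowed. The attitude stage is the barometric Riccati observer of Nyoba Tchonkeu et al. (2025a, 2026b), with one extra output. Lower bounds from indistinguishable pairs are standard in optimal recovery (Micchelli and Rivlin, 1977). Lemma 2 is a Lipschitz selection statement, and our formula has the nested form of the second "balanced refinement" of Shvartsman (2021); see also Fefferman and Shvartsman (2018). A bound with a larger constant can be expected from that theory. We give a direct proof with the constant four.

Section 2 fixes notation, Section 3 states the problem, and Section 4 describes the observer. Section 5 contains the analysis. Sections 6 and 7 discuss implementation and examples, and Section 8 concludes.

## 2. Preliminary Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $x^\times y=x\times y$. Let $J=[\mathbf e_1\ \mathbf e_2]\in\mathbb R^{3\times2}$. For $\ell,\ell',f\in\mathbb R^2$, put $\ell\wedge\ell'=\det[\ell\ \ell']$. Cramer's rule gives

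$$|f|\,|\ell\wedge\ell'|\le|\ell^\top f|\,|\ell'|+|\ell'^\top f|\,|\ell|.\tag{1}$$

A bounded continuous pair $(A(t),C(t))$ is *uniformly observable* if its observability Gramians over windows of some fixed length are uniformly positive definite. We use the following standard fact (Bucy, 1967; Hamel and Samson, 2017). For such a pair and constant $Q,S>0$, the solution of

$$\dot P=AP+PA^\top-PC^\top QCP+S,\qquad P(0)>0,\tag{2}$$

satisfies $p_-I\le P(t)\le p_+I$. The constants $p_\pm>0$ depend only on $Q$, $S$, $P(0)$, the bounds on $A$ and $C$, and the observability constants.

## 3. Problem Description

A *flight* is a solution of

$$\dot R=R\boldsymbol\omega^\times,\qquad \dot v=R\mathbf a+g\mathbf e_3,\qquad \dot h=\mathbf e_3^\top v,\qquad t\ge0,$$

with continuous angular velocity $\boldsymbol\omega$ and specific acceleration $\mathbf a$. Here $R\in\mathrm{SO}(3)$ is the attitude, $v$ the ground velocity and $h$ the altitude coordinate.

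The wind at time $t$ and altitude $\zeta$ is $Jw(t,\zeta)$. All that is known about $w$ is that

$$|w(t,\zeta)-w(t',\zeta')|\le L|\zeta-\zeta'|+\Lambda|t-t'|.\tag{3}$$

Thus $L$ bounds the shear, and $\Lambda=0$ means steady wind. The horizontal, vertical and body-frame air velocities are

$$u=J^\top v-w(t,h),\qquad \nu=\dot h,\qquad V_a=R^\top(Ju+\nu\mathbf e_3).$$

A wind is *admissible* if it satisfies (3) and $|u(t)|\le\bar V$ for all $t$, where $\bar V$ is known. No aerodynamic relation between the flight and the wind is assumed.

The Pitot tube points along a unit body vector $b$. The measurements are

$$y_p=b^\top V_a+n_p,\qquad y_b=h+n_b,\qquad \mathbf m_{\mathcal B}=R^\top m_{\mathcal I}+n_m,$$

together with $\mathbf a_y=\mathbf a+n_a$ and $\boldsymbol\omega_y=\boldsymbol\omega+n_\omega$. The unit vector $m_{\mathcal I}$ is known. The noises are continuous, $|n_p|\le\epsilon$, and the other four are bounded by $\epsilon_0$.

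**Assumption 1.** The signals $v,\boldsymbol\omega,\mathbf a$ are bounded, $\mathbf a$ is uniformly continuous, and there are $\bar\delta,\bar\mu>0$ such that

$$\int_t^{t+\bar\delta}\big((m_{\mathcal I}\times\mathbf e_3)^\top R\mathbf a\big)^2ds\ge\bar\mu\qquad\text{for all }t\ge0.\tag{4}$$

Condition (4) concerns only the magnetic east–west acceleration, and it forces $m_{\mathcal I}\times\mathbf e_3\ne0$. It follows from the hypotheses on $m_{\mathcal I}$ and on the acceleration in Lemma 1 of Nyoba Tchonkeu et al. (2025b).

Let $\ell=J^\top Rb$ be the horizontal projection of the probe axis, and let $z=R^\top\mathbf e_3$. Then

$$y:=y_p-b^\top z\,\nu=\ell^\top u+n_p .$$

The wind encountered at times $s$ and $s'$ differs by at most

$$d(s,s')=L|h(s)-h(s')|+\Lambda|s-s'|.$$

Define the *cost* at time $t$ of the two readings $s,s'$ by

$$r_{\epsilon,\Lambda}(t;s,s')=d(t,s)+\frac{\epsilon\big(|\ell(s)|+|\ell(s')|\big)+|\ell(s)|\,|\ell(s')|\,d(s,s')}{|\ell(s)\wedge\ell(s')|},\tag{5}$$

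with value $+\infty$ if the denominator vanishes. For a level probe with heading $\psi$, this is

$$d(t,s)+\frac{2\epsilon+d(s,s')}{|\sin(\psi(s)-\psi(s'))|}.$$

Finally, set

$$\rho_{\epsilon,\Lambda}(t)=\min\Big\{\bar V,\ \inf_{s,s'\in[0,t]}r_{\epsilon,\Lambda}(t;s,s')\Big\}.\tag{6}$$

For $t\ge\delta$, we write $\rho^\delta_{\epsilon,\Lambda}(t)$ when $s,s'$ are restricted to $[t-\delta,t]$. Since $|\ell\wedge\ell'|\le|\ell||\ell'|$, the triangle inequality gives

$$r_{\epsilon,\Lambda}(t;s,s')\ge\max\{d(t,s),d(t,s')\}.\tag{7}$$

## 4. Proposed Observer Design

The first stage estimates attitude and vertical motion without the Pitot tube, so the wind does not affect it. Let $x=(h,\nu,z)\in\mathbb R^5$ and

$$A=\begin{bmatrix}0&1&0\\0&0&\mathbf a_y^\top\\0&0&-\boldsymbol\omega_y^\times\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\\0&0&\mathbf m_{\mathcal B}^\top\end{bmatrix}.$$

With $P$ given by (2), set

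$$\dot{\hat x}=A\hat x+\begin{bmatrix}0\\g\\0\end{bmatrix}+PC^\top Q\left(\begin{bmatrix}y_b\\m_{\mathcal I}^\top\mathbf e_3\end{bmatrix}-C\hat x\right).\tag{8}$$

The attitude estimate is the usual two-vector construction

$$\hat R^\top=[\hat z\ \ \mathbf m_{\mathcal B}\ \ \hat z\times\mathbf m_{\mathcal B}]\,[\mathbf e_3\ \ m_{\mathcal I}\ \ \mathbf e_3\times m_{\mathcal I}]^{-1}.\tag{9}$$

If a rotation matrix is required, projecting $\hat R$ onto $\mathrm{SO}(3)$ at most doubles its error.

The second stage stores, over a window of length $\delta$, the signals $\hat h$ and

$$\hat\ell=J^\top\hat Rb,\qquad \hat y=y_p-b^\top\hat z\,\hat\nu,\qquad \hat q(t)=\int_0^tJ^\top\hat R\,\mathbf a_y\,ds .$$

It uses a margin $\sigma\in(0,1]$, which may depend on time. Let $\hat r$ be the cost (5) computed from $\hat h$ and $\hat\ell$, with parameters $(\epsilon+\sigma,\Lambda+\sigma)$. At each $t\ge\delta$ the observer does the following.

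1. Choose $s,s'\in[t-\delta,t]$ minimizing $\hat r(t;s,s')$, and put $\hat\rho=\min\{\bar V,\hat r(t;s,s')\}$. The minimum exists because $\hat r$ is continuous with values in $(0,\infty]$.
2. If $\hat r(t;s,s')>\bar V$, put $\hat u=0$. Otherwise solve the $2\times2$ system
$$\hat\ell(\tau)^\top\big(\hat u-\hat q(t)+\hat q(\tau)\big)=\hat y(\tau),\qquad\tau\in\{s,s'\},\tag{10}$$
and project $\hat u$ onto the disc of radius $\bar V$.
3. Output $\hat V_a=\hat R^\top(J\hat u+\hat\nu\mathbf e_3)$ and the error bound $\hat\rho$.

For $t<\delta$, take $\hat u=0$. In effect, an earlier passage near the present altitude serves as a second probe, and the IMU carries its reading forward to the present time.

## 5. Observability and Stability Analysis

**Lemma 1.** *Under Assumption 1 there are $\bar\epsilon_0,c,\lambda>0$ such that, for $\epsilon_0\le\bar\epsilon_0$ and every $\hat x(0)$, the error $\tilde x=\hat x-x$ satisfies*

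$$|\tilde x(t)|+\|\hat R(t)-R(t)\|\le c\big(e^{-\lambda t}|\tilde x(0)|+\epsilon_0\big).$$

*Proof.* See Appendix A. ∎

The next lemma compares (6) with the largest wind that the Pitot tube can fail to detect. Call a wind $w$ *hidden on $[0,t]$* if it satisfies (3) and $|\ell(s)^\top w(s,h(s))|\le\epsilon$ for all $s\in[0,t]$.

**Lemma 2.** *Consider any flight and any $t\ge0$.*

*(a) Every hidden wind satisfies $|w(t,h(t))|\le r_{\epsilon,\Lambda}(t;s,s')$ for all $s,s'\in[0,t]$.*

*(b) Some hidden wind satisfies $|w(t,h(t))|=\sup|w|=\tfrac14\rho_{\epsilon,\Lambda}(t)$.*

*Proof.* See Appendix B. ∎

Part (b) says that all past readings together constrain the wind at most four times better than the best two do. This leads to the main result.

**Theorem 3.**

*(a) Under Assumption 1 there are $\bar\epsilon_0,K,\lambda>0$, independent of the wind, the noise and $\hat x(0)$, with the following property. If $\epsilon_0\le\bar\epsilon_0$, $t\ge\delta$ and*

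$$K\big(e^{-\lambda(t-\delta)}|\tilde x(0)|+\epsilon_0\big)\le\sigma\le1,\tag{11}$$

*then, for every admissible wind,*

$$|\hat u(t)-u(t)|\le\hat\rho(t)\le\rho^\delta_{\epsilon+2\sigma,\Lambda+\sigma}(t).\tag{12}$$

*Moreover, $\|\hat R-R\|\le\sigma$ and $|\hat V_a-V_a|\le\hat\rho+\sigma$ at time $t$.*

*(b) Consider any flight with $\sup|J^\top v|\le\frac34\bar V$, any $t$, and any causal estimator, even one given $R$, $v$ and $h$ exactly. There are an admissible wind and a Pitot noise bounded by $\epsilon$ for which its error on $u(t)$ is at least $\frac14\rho_{\epsilon,\Lambda}(t)$.*

*(c) Under the hypotheses of (a) and (b), suppose that $\epsilon,\Lambda>0$, $\delta\ge\bar V/\Lambda$ and $\sigma\le\gamma\min\{\epsilon/2,\Lambda\}$ for some $\gamma>0$. Then the observer's error on $u(t)$ is at most $4(1+\gamma)$ times the worst-case error of any causal estimator.*

*Proof.* (a) Let $q(t)=J^\top(v(t)-v(0))$. Let $\eta$ be the largest value on $[t-\delta,t]$ of the four errors

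$$|\hat\ell-\ell|,\qquad|\hat h-h|,\qquad|\hat y-y|,\qquad|\dot{\hat q}-\dot q|.$$

By Lemma 1, (11) and the boundedness of $\nu$ and $\mathbf a$, we have $\eta=O(\sigma/K)$. Choose $K$ so large that

$$(1+5\bar V+12L)\,\eta\le\sigma.\tag{13}$$

The bounds on $\hat R$ and $\hat V_a$ follow from Lemma 1 and (12) after a further increase of $K$, because $|\hat u|\le\bar V$. It remains to prove (12).

For a pair $s,s'$, write $p=|\ell(s)|$, $p'=|\ell(s')|$ and $D=|\ell(s)\wedge\ell(s')|$. Hats denote the estimated versions, and $\hat d$ is the distance used in $\hat r$. Since $\hat p,\hat p'\le2$, we have $\hat D\le\hat p\hat p'\le\hat p+\hat p'$.

*First inequality.* It is trivial if $\hat r>\bar V$. Otherwise let $\hat u$ solve (10); the final projection cannot increase the error. Put

$$f(\tau)=\hat u-\hat q(t)+\hat q(\tau)-u(\tau),$$

so that $f(t)=\hat u-u(t)$. By (3),

$$|f(\tau)-f(\tau')|\le d(\tau,\tau')+\eta|\tau-\tau'|\le\hat d(\tau,\tau')+2L\eta.$$

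By (10), $|\hat\ell(\tau)^\top f(\tau)|\le\epsilon+(1+\bar V)\eta$ for $\tau\in\{s,s'\}$. Apply (1) to $f(s)$, and then pass from $s$ to $t$:

$$|f(t)|\le\hat d(t,s)+2L\eta+\frac{(\epsilon+(1+\bar V)\eta)(\hat p+\hat p')+\hat p\hat p'(\hat d(s,s')+2L\eta)}{\hat D}.$$

The terms containing $\eta$ sum to at most $(1+\bar V+4L)\eta(\hat p+\hat p')/\hat D$. Hence $|f(t)|\le\hat r(t;s,s')$ by (13).

*Second inequality.* Take any pair in the window with $r':=r_{\epsilon+2\sigma,\Lambda+\sigma}(t;s,s')\le\bar V$. It suffices to show that $\hat r\le r'$ for this pair. Let $d'$ be the distance with parameter $\Lambda+\sigma$, and put

$$\Sigma=p+p',\qquad G=(\epsilon+2\sigma)\Sigma+pp'\,d'(s,s').$$

Then $G\le\bar VD\le\bar Vpp'$. This gives $d'(s,s')\le\bar V$ and $\epsilon+2\sigma\le\bar V\Sigma/4$. In particular $\eta\le\Sigma$, by (13). Therefore

$$\hat D\ge D-2\eta\Sigma,\qquad \hat p+\hat p'\le\Sigma+2\eta,\qquad \hat D\le\hat p\hat p'\le pp'+2\eta\Sigma\le3\Sigma .$$

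The numerator $\hat G$ of the fraction in $\hat r$ satisfies

$$\hat G\le(\epsilon+\sigma)(\Sigma+2\eta)+(pp'+2\eta\Sigma)(d'(s,s')+2L\eta)\le G-\sigma\Sigma+(3\bar V+6L)\eta\Sigma.$$

On the other hand, $(G/D)\hat D\ge G-2\bar V\eta\Sigma>0$. By (13), $\hat G+2L\eta\hat D\le(G/D)\hat D$. Thus

$$\hat r\le d'(t,s)+2L\eta+\hat G/\hat D\le d'(t,s)+G/D=r'.$$

(b) Take $w$ from Lemma 2(b). Both $w$ and $-w$ are admissible, since $|w|\le\bar V/4$. With the noises $n_p=\pm\ell^\top w$, both produce the record $y_p=b^\top R^\top v$ on $[0,t]$. The two values of $u(t)$ are $\rho_{\epsilon,\Lambda}(t)/2$ apart, so the estimator misses one of them by at least half that distance.

(c) By (7), a pair with cost at most $\bar V$ lies in $[t-\bar V/\Lambda,t]$. Hence $\rho^\delta_{\epsilon,\Lambda}=\rho_{\epsilon,\Lambda}$. Also $r_{\epsilon+2\sigma,\Lambda+\sigma}\le(1+\gamma)r_{\epsilon,\Lambda}$. Now combine (a) and (b). ∎

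By part (b), adding GNSS cannot reduce the worst-case error by more than the factor in (c).

### Periodic flights in steady wind

For the rest of this section let $\Lambda=0$ and $L>0$. Assume Assumption 1 and $\sup|J^\top v|\le\frac34\bar V$. Call the flight *periodic* if $h$ is nonconstant, $\ell$ never vanishes, and

$$h(t+T)=h(t),\qquad\ell(t+T)=\pm\ell(t).$$

Then $p_0:=\min|\ell|>0$. The heading $\psi$, defined as a continuous polar angle of $\ell$, is $C^1$ and satisfies $\psi(t+T)=\psi(t)+N\pi$ for an integer $N$.

For $t\ge T$, the value $\rho_{\epsilon,0}(t)$ depends only on $h(t)$. Let $E(\epsilon)$ be its maximum. This is the order of the optimal asymptotic error, for two reasons.

First, the wind of Lemma 2(b) is now steady and, by periodicity, hidden for all time. So every estimator has worst-case asymptotic error at least $E(\epsilon)/4$.

Second, take $\delta=T$. The terms $\sigma|t-s|$ and $\sigma|s-s'|$ in (5) can be absorbed by adding $T\sigma$ to $\epsilon$, so under (11)

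$$|\hat u-u|\le E\big(\epsilon+(2+T)\sigma\big).\tag{14}$$

If all five noises are bounded by a small $\epsilon>0$, the choice $\sigma=2K\epsilon$ gives an asymptotic error of at most $(1+2K(2+T))E(\epsilon)$.

For $\zeta$ in the range of $h$, define

$$\Theta(\zeta)=\max\{|\sin(\psi(s)-\psi(s'))|:\ h(s)=h(s')=\zeta\}.$$

Call $\zeta$ *blind* if $\Theta(\zeta)=0$, that is, if all passages through $\zeta$ have parallel headings. We write $\asymp$ for equality up to positive constant factors as $\epsilon\to0$.

**Theorem 4.** *Consider a periodic flight under the assumptions above.*

*(i) If the blind altitudes contain no interval, then $E(\epsilon)\to0$. With exact sensors and $\sigma=1/(1+t)$, the observer then converges from every initial condition, uniformly over admissible winds. If they contain an interval, then $E(\epsilon)\not\to0$, and no estimator converges for all admissible winds, even with exact sensors.*

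*(ii) $E(\epsilon)\asymp\epsilon$ if and only if $\inf\Theta>0$.*

*(iii) If the maximum or the minimum of $h$ is attained only once per period, and $\ddot h\ne0$ there, then $E(\epsilon)\ge c\,\epsilon^{2/3}$ for some $c>0$ and all small $\epsilon$. If some regular value of $h$ is blind, then likewise $E(\epsilon)\ge c\,\epsilon^{1/2}$.*

*(iv) Suppose $h$ has exactly two critical points per period. If $|N|\ge2$, some interior altitude is blind. For any $N$, suppose also that $\ddot h\ne0$ and $\dot\psi\ne0$ at both critical points, and that $\Theta$ vanishes only to first order at interior altitudes. Then $E(\epsilon)\asymp\epsilon^{1/2}$ if some interior altitude is blind, and $E(\epsilon)\asymp\epsilon^{2/3}$ otherwise.*

*Proof.* Two passages through an altitude $\zeta'$ give, for $t\ge T$,

$$\rho_{\epsilon,0}(t)\le L|h(t)-\zeta'|+\frac{2\epsilon}{p_0\Theta(\zeta')}.\tag{15}$$

(i) If the non-blind altitudes are dense, apply (15) to a finite, arbitrarily fine net of them. This gives $E(\epsilon)\to0$. With exact sensors, (11) holds for all large $t$, and convergence follows from (14).

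Otherwise there is a compact time interval $I$ on which $\dot h\ne0$ and all altitudes are blind. On $h(I)$ define the $C^1$ unit field

$$\mathbf n=(-\sin\psi,\cos\psi)\circ(h|_I)^{-1}.\tag{16}$$

Let $w=\chi\mathbf n$, where $\chi$ is a small nonzero Lipschitz function supported in $h(I)$. Blindness gives $\ell^\top w(h)\equiv0$. So $w$ and $-w$ are admissible and produce identical exact measurements, while their air velocities differ periodically. Lemma 2(a) gives $E(\epsilon)\ge\max|w|$.

(ii) Every cost is at least $2\epsilon$, and (15) gives sufficiency. Conversely, suppose $E(\epsilon)\le c\epsilon$, and fix $\zeta$. For small $\epsilon$, some pair has cost at most $2c\epsilon$ at altitude $\zeta$. By (5) and (7), its two altitudes are within $2c\epsilon/L$ of $\zeta$, and $|\sin(\psi(s)-\psi(s'))|\ge1/c$. Reduce the times modulo $T$ and let $\epsilon\to0$ along a subsequence. This gives $\Theta(\zeta)\ge1/c$.

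(iii) Let $\zeta_0$ be the altitude in question. By compactness,

$$\operatorname{dist}(s,h^{-1}(\zeta_0))\le c_1|h(s)-\zeta_0|^\beta,$$

with $\beta=1/2$ in the first case and $\beta=1$ in the second. In both cases all headings at $\zeta_0$ are parallel. Since $\psi$ is Lipschitz,

$$|\sin(\psi(s)-\psi(s'))|\le c_2\Delta^\beta,\qquad\Delta:=\max\{|h(s)-\zeta_0|,|h(s')-\zeta_0|\}.$$

At altitude $\zeta_0$, every cost therefore satisfies $r\ge L\Delta$ and $r\ge2\epsilon/(c_2\Delta^\beta)$. Hence $r^{1+\beta}\ge2L^\beta\epsilon/c_2$.

(iv) In a period that starts and ends at the maximum of $h$, let $s_-(\zeta)\le s_+(\zeta)$ be the two passages through $\zeta$. The function $\Gamma=\psi(s_+)-\psi(s_-)$ is continuous, and $\Theta=|\sin\Gamma|$. It equals $0$ at the minimum of $h$ and $N\pi$ at the maximum. If $|N|\ge2$, it takes the value $\pi$ or $-\pi$ in between, which gives a blind regular value.

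Under the additional hypotheses, $\Theta$ is comparable near either extreme altitude to the square root of the distance from it. The set $Z$ of blind altitudes is then finite, and

$$\Theta(\zeta)\ge c_3\operatorname{dist}(\zeta,Z)^\beta,$$

with $\beta=1$ if $Z$ has an interior point of the range of $h$, and $\beta=1/2$ otherwise. For small $\Delta$, every altitude is within $2\Delta$ of some $\zeta'$ with $\operatorname{dist}(\zeta',Z)\ge\Delta$. Taking $\Delta=\epsilon^{1/(1+\beta)}$ in (15) gives the upper bounds. Part (iii) gives the lower bounds. ∎

The obstruction in (iv) is topological. A periodic loop with one full turn, one climb and one descent always has an altitude that it crosses in opposite directions, so its error is at least of order $\sqrt\epsilon$.

Whenever $E$ is bounded by a positive power of $\epsilon$, exact sensors and $\sigma=e^{-\lambda't}$ with $0<\lambda'<\lambda$ give exponential convergence by (14).

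The observer stores a segment of the past, and finitely many continuous states cannot replace it. Say that an observer is *continuous of order $n$* if it has a state $X(t)\in\mathbb R^n$ with two properties:

- $X(t)$ depends continuously on the Pitot record on $[0,t]$, in the uniform norm;
- $X(t)$ and the subsequent measurements determine the subsequent estimates.

This covers the usual Riccati observers, with $P$ counted in the state. The next proof uses the Borsuk–Ulam argument familiar from nonlinear widths (DeVore et al., 1989).

**Proposition 5.** *For each periodic flight as above there is $c>0$ such that every continuous observer of order $n$ satisfies, with exact sensors,*

$$\limsup_{t\to\infty}\ \sup_{w\text{ admissible}}|\hat u(t)-u(t)|\ge\frac{c}{n+1}.$$

*Proof.* Take a compact interval $I$ on which $\dot h\ne0$, and define $\mathbf n$ by (16). Divide $h(I)$ into $n+1$ equal intervals, carrying tent functions $\chi_j$ of height $c/(n+1)$. For $\gamma\in\mathbb R^{n+1}$ with $\max_j|\gamma_j|=1$, put $w_\gamma=\sum_j\gamma_j\chi_j\mathbf n$. These winds are admissible for a small $c$ independent of $n$.

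Fix $k\in\mathbb N$. The state at the start of $I+kT$ is a continuous map from an $n$-sphere of parameters $\gamma$ to $\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at some $\gamma$ and at $-\gamma$. During $I+kT$ we have $\ell^\top w_\gamma(h)=0$, so these two winds yield the same estimates. At some instant of that interval their air velocities differ by $2c/(n+1)$. ∎

## 6. Implementation

The proofs of Lemma 2 and Theorem 3 treat the Pitot readings only as an indexed family. They remain valid for sampled or intermittent Pitot data if $s,s'$ range over the available instants, with the first stage kept in continuous time. They also cover several probes, each with noise bound $\epsilon$, if a reading is indexed by its time and its probe. Theorem 4 concerns continuous readings from one probe.

With $M$ stored readings, an update requires $O(M^2)$ cost evaluations and one $2\times2$ linear solve. No wind profile is parametrized or stored.

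## 7. Examples

The examples are worked analytically; no simulations are reported. In each, the attitude is level, $b=\mathbf e_1$, and $J^\top v=V(\cos\psi,\sin\psi)$ with $0<V\le\frac34\bar V$. Assume $m_{\mathcal I}\times\mathbf e_3\neq0$. Each flight satisfies Assumption 1 and both excitation conditions of Nyoba Tchonkeu et al. (2025b).

**Weaving in steady wind.** Let $h=H\sin\Omega t$ and $\psi=\psi_1\sin(\Omega t+\varphi)$, with $0<\psi_1<\pi/2$. Then

$$\Theta(\zeta)=\Big|\sin\Big(2\psi_1\sin\varphi\,\sqrt{1-\zeta^2/H^2}\Big)\Big|.$$

For $\varphi=0$ every altitude is blind. No estimator converges for all admissible winds, however small $L>0$ is. For $\sin\varphi\ne0$, Theorem 4(iv) gives $E(\epsilon)\asymp\epsilon^{2/3}$. The relative phase of climbing and turning therefore decides whether convergence is possible.

**Circling in steady wind.** Let $\psi=\Omega t$ and $h=H\cos k\Omega t$.

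| Altitude cycles per turn | $\Theta(\zeta)$ | Blind altitudes | $E(\epsilon)$ |
|---|---|---|---|
| $k=1$ | $\lvert\sin(2\arccos(\zeta/H))\rvert$ | $0,\ \pm H$ | $\asymp\epsilon^{1/2}$ |
| $k=2$ | $\sqrt{1-\zeta^2/H^2}$ | $\pm H$ | $\asymp\epsilon^{2/3}$ |
| $k\ge3$ | at least $\sin(2\pi/k)$ | none | $\asymp\epsilon$ |

The first row uses Theorem 4(iv) with $T=2\pi/\Omega$ and $N=2$. The second uses it with $T=\pi/\Omega$ and $N=1$. The third follows from Theorem 4(ii).

**Spiral climb.** Let $\dot h$ and $\dot\psi\ne0$ be constant, let $\epsilon=0$, and allow any $\Lambda\ge0$. Taking $s=t$ and $s'\to t$ in (5) gives the infimum, so for $t>0$

$$\rho_{0,\Lambda}(t)=\min\Big\{\bar V,\ \frac{L|\dot h|+\Lambda}{|\dot\psi|}\Big\}.$$

Even with exact sensors, the worst-case error is of the order of the wind change per radian of turn.

## 8. Conclusion

For horizontal Lipschitz winds and bounded noise, the best two Pitot readings determine the attainable air-velocity accuracy within a factor of four. Under Assumption 1, an observer that selects those readings reaches this accuracy up to a margin for the other sensors. On periodic flights in steady shear, convergence requires that the heading not be tied to the altitude in any band. The geometry of repeated passages then sets the sensitivity to noise. We have not determined the best constant in Lemma 2(b). Stochastic noise, for which averaging many readings helps, and flights violating (4) remain to be treated.

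## Appendix A. Proof of Lemma 1

Let $(A^\star,C^\star)$ be the noise-free pair. Along its homogeneous solutions, $z=R^\top\xi$ with $\xi$ constant and $\ddot h=\xi^\top R\mathbf a$. The outputs are $h$ and $m_{\mathcal I}^\top\xi$.

Suppose this pair is not uniformly observable. Then there are times $t_k$ and unit vectors $(h_k,\nu_k,\xi_k)$ such that, with $F_k=(R\mathbf a)(t_k+\cdot)$,

$$\int_0^k\Big[\Big(h_k+\nu_ks+\int_0^s(s-\tau)\,\xi_k^\top F_k(\tau)\,d\tau\Big)^2+(m_{\mathcal I}^\top\xi_k)^2\Big]ds\le\frac1k .$$

The signal $R\mathbf a$ is bounded and uniformly continuous. Along a subsequence, therefore, $F_k\to F$ locally uniformly and $(h_k,\nu_k,\xi_k)$ tends to a unit vector $(h_*,\nu_*,\xi)$. In the limit,

$$h_*=\nu_*=0,\qquad\xi^\top F\equiv0,\qquad m_{\mathcal I}^\top\xi=0.$$

The velocity equation gives $|\int_0^sF\,d\tau+gs\,\mathbf e_3|\le2\sup|v|$ for all $s$. Taking the inner product with $\xi$ and letting $s\to\infty$ yields $\xi^\top\mathbf e_3=0$. So $\xi$ is a nonzero multiple of $m_{\mathcal I}\times\mathbf e_3$. Since $F$ inherits (4), this contradicts $\xi^\top F\equiv0$.

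By Grönwall's inequality, noise changes the Gramian over a window of fixed length by $O(\epsilon_0)$, uniformly in time. For small $\bar\epsilon_0\le1$, the pair $(A,C)$ is thus uniformly observable with constants independent of the noise, and $p_-I\le P\le p_+I$.

The noise in $A$ and $C$ multiplies only the unit vector $z$. Hence

$$\dot{\tilde x}=(A-PC^\top QC)\tilde x+O(\epsilon_0).$$

The function $\mathcal L=\tilde x^\top P^{-1}\tilde x$ satisfies

$$\dot{\mathcal L}\le-\tilde x^\top P^{-1}SP^{-1}\tilde x+O(\epsilon_0)\,|\tilde x|,$$

which gives the bound on $\tilde x$. Formula (9) returns $R$ when its inputs are exact, so $\|\hat R-R\|=O(|\hat z-z|+\epsilon_0)$. ∎

## Appendix B. Proof of Lemma 2

Write $x_s=(s,h(s))$. Extend $d$ to the time–altitude plane as the right-hand side of (3).

(a) We have $|\ell(s)^\top w(x_s)|\le\epsilon$ and $|\ell(s')^\top w(x_s)|\le\epsilon+|\ell(s')|\,d(s,s')$. Apply (1) to $w(x_s)$, and use $|w(x_t)|\le|w(x_s)|+d(t,s)$.

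(b) Put $\rho=\rho_{\epsilon,\Lambda}(t)$. If $\rho=0$, take $w=0$. Otherwise define

$$\alpha=\tfrac3{10}\rho,\qquad\chi(x)=\max\{0,\alpha-d(x,x_t)\}.$$

We construct a wind of magnitude $\frac56\chi$ that is nearly orthogonal to the probe wherever this is needed.

Call $s\in[0,t]$ *active* if $|\ell(s)|\chi(x_s)>\epsilon$. For active $s$, put $\epsilon_s=\epsilon/|\ell(s)|$. Then $\epsilon_s+d(t,s)<\alpha$.

Let $s,s'$ be active, and let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $\ell(s)$ and $\ell(s')$. Since $r_{\epsilon,\Lambda}(t;s,s')\ge\rho$,

$$\sin\vartheta\le\frac{\epsilon_s+\epsilon_{s'}+d(s,s')}{\rho-\alpha}<\frac{2\alpha}{\rho-\alpha}=\frac67<\sin\frac\pi3 .$$

Thus $\vartheta<\pi/3$. On this range $\vartheta\le\frac\pi3\cdot\frac76\sin\vartheta$, so

$$\vartheta\le\kappa\big(\epsilon_s+\epsilon_{s'}+d(s,s')\big),\qquad\kappa:=\frac{\pi}{6\alpha}.\tag{B.1}$$

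Fix one active line and a polar angle for it. Give every active line a polar angle $\psi_s$ that differs from this one by less than $\pi/3$. Then $|\psi_s-\psi_{s'}|<2\pi/3$. The angle $\vartheta$ equals either $|\psi_s-\psi_{s'}|$ or $\pi-|\psi_s-\psi_{s'}|$, and the latter exceeds $\pi/3$. So (B.1) bounds $|\psi_s-\psi_{s'}|$.

As in McShane's extension formula, define

$$\phi(x)=\inf_{s\text{ active}}\big[\psi_s+\kappa\epsilon_s+\kappa\,d(x,x_s)\big],$$

with $\phi=0$ if no time is active. This function is finite and $\kappa$-Lipschitz for $d$. By (B.1), $|\phi(x_s)-\psi_s|\le\kappa\epsilon_s$ for every active $s$. Now set

$$w=\tfrac56\,\chi\,(-\sin\phi,\ \cos\phi).$$

For any points $x,x'$,

$$|w(x)-w(x')|^2\le\tfrac{25}{36}\Big[(\chi(x)-\chi(x'))^2+\alpha^2(\phi(x)-\phi(x'))^2\Big]\le\tfrac{25}{36}\Big(1+\tfrac{\pi^2}{36}\Big)d(x,x')^2 .$$

The last constant is less than one, so $w$ satisfies (3).

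If $s$ is inactive, then $|\ell(s)^\top w(x_s)|\le|\ell(s)|\chi(x_s)\le\epsilon$. If $s$ is active, then

$$|\ell(s)^\top w(x_s)|\le|\ell(s)|\,\alpha\,|\phi(x_s)-\psi_s|\le\tfrac\pi6\,\epsilon\le\epsilon.$$

So $w$ is hidden on $[0,t]$. Finally, $\sup|w|=|w(x_t)|=\frac56\alpha=\rho/4$. ∎

## References

Bucy, R.S. (1967). Global theory of the Riccati equation. *Journal of Computer and System Sciences*, 1.

Cheng, B., Ma, T., Fu, J., Tao, L., and Guo, T. (2026). Onboard wind estimation for small UAVs equipped with low-cost sensors: An aerodynamic model-integrated filtering approach. arXiv:2604.20290.

de Oliveira, T.L., van Goor, P., Hamel, T., Mahony, R., and Samson, C. (2024). Pitot tube measure-aided air velocity and attitude estimation in GNSS denied environment. *European Journal of Control*, 80, 101070.

DeVore, R.A., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63.

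Fefferman, C. and Shvartsman, P. (2018). Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28.

Hamel, T. and Samson, C. (2017). Position estimation from direction or range measurements. *Automatica*, 82, 137–144.

Johansen, T.A., Cristofaro, A., Sørensen, K., Hansen, J.M., and Fossen, T.I. (2015). On estimation of wind velocity, angle-of-attack and sideslip angle of small UAVs using standard sensors. *International Conference on Unmanned Aircraft Systems*.

Langelaan, J.W., Alley, N., and Neidhoefer, J. (2011). Wind field estimation for small unmanned aerial vehicles. *Journal of Guidance, Control, and Dynamics*, 34.

Medagoda, L., Williams, S.B., Pizarro, O., Kinsey, J.C., and Jakuba, M.V. (2016). Mid-water current aided localization for autonomous underwater vehicles. *Autonomous Robots*, 40.

Micchelli, C.A. and Rivlin, T.J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum.

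Nyoba Tchonkeu, M., Berkane, S., and Hamel, T. (2025a). Barometer-aided attitude estimation. arXiv:2509.13649.

Nyoba Tchonkeu, M., Berkane, S., and Hamel, T. (2025b). A nonlinear observer for air-velocity and attitude estimation using Pitot and barometric measurements. arXiv:2512.06133.

Nyoba Tchonkeu, M., Berkane, S., and Hamel, T. (2026a). Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees. arXiv:2602.08273.

Nyoba Tchonkeu, M., Berkane, S., and Hamel, T. (2026b). Attitude estimation using inertial and barometric measurements. arXiv:2607.13254.

Shvartsman, P. (2021). On the core of a low dimensional set-valued mapping. arXiv:2102.07609.

Sun, K., Regan, C.D., and Gebre-Egziabher, D. (2019). Observability and performance analysis of a model-free synthetic air data estimator. *Journal of Aircraft*, 56.

Visbeck, M. (2002). Deep velocity profiling using lowered acoustic Doppler current profilers: Bottom track and inverse solutions. *Journal of Atmospheric and Oceanic Technology*, 19.
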